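# On the evaluation complexity of nonlinear least-squares problems with many targets and its relation to minimum spanning trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many evaluations are needed to fit one model $F$ to $N$ target vectors, each fit ending when the residual is below $\epsilon_p$ or the scaled gradient is below $\epsilon_d$. Assume that $F$ has bounded first and second derivatives and an $L$-Lipschitz second derivative. Let $\Lambda$ be the length of a minimum spanning tree of the targets and the initial value of $F$. We show that $\mathcal O(\Lambda\sqrt L\,\epsilon_d^{-3/2})$ evaluations suffice, plus a doubly logarithmic number per target. For every finite set of targets, no deterministic or randomized method improves the first term by more than an absolute constant, once the tolerances are small enough and the number of variables is large enough. If the targets are revealed one at a time, this term grows by a factor $\mathcal O(\sqrt N)$. In the worst case, deterministic methods cannot avoid this factor when the numbers of variables and residuals may both be large.

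## 1 Introduction

The same model $F:\mathbb R^n\to\mathbb R^m$ is often fitted to many data vectors, for instance in resampling, data assimilation and continuation. Each data vector, or *target*, $b$ defines a problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|r(x,b)\|^2,\qquad r(x,b)\stackrel{\rm def}{=}F(x)-b. \tag{1.1}$$

Let $J$ be the Jacobian of $F$. Following Cartis, Gould and Toint [2], we say that $x$ *solves* $b$ if

$$\|r(x,b)\|\le\epsilon_p\quad\text{or}\quad\|g_r(x,b)\|\le\epsilon_d,\qquad g_r(x,b)\stackrel{\rm def}{=}\frac{J(x)^Tr(x,b)}{\|r(x,b)\|}. \tag{1.2}$$

This test presupposes neither a zero residual nor a Jacobian of full rank. It is shown in [2] that cubic regularization meets it in $\mathcal O(\epsilon^{-3/2})$ evaluations, where $\epsilon=\min\{\epsilon_p,\epsilon_d\}$. That paper then treats constrained problems through a sequence of problems (1.1) whose targets lie on a line, spending a bounded number of evaluations on each. Nearby targets can therefore share work. Here we ask how much work an *arbitrary* set of targets can share.

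The case of one target is well studied. Higher-order models are analysed in [3], and second-order models of the residual itself in [7]. The order $\epsilon^{-3/2}$ is optimal for finding stationary points of functions with Lipschitz Hessian [1], and lower bounds for Gauss–Newton methods on a single system are given in [14]. For families of problems, Srinivas and Blum [12] give a competitive analysis of warm starts, assuming that the running time is bounded by the distance from the start to the solution. Pan et al. [10] study the trade-off between stored solutions and further iterations for convex parametric problems. Neither setting covers (1.1), where a small change of target may remove a local minimizer and start a long descent. We know of no earlier evaluation lower bound that reflects the geometry of a given set of targets.

Let $x_0$ be the starting point and $b_0=F(x_0)$. Let $\Lambda$ be the length of a Euclidean minimum spanning tree of $b_0,b_1,\dots,b_N$. Suppose that the first two derivatives of $F$ are bounded and that the second is $L$-Lipschitz, and put

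$$\mathcal E\stackrel{\rm def}{=}\sqrt L\,\epsilon_d^{-3/2}.$$

We prove that $\mathcal O(\Lambda\mathcal E)$ evaluations solve all the targets, apart from a doubly logarithmic term per target. Our main result is a lower bound of the same order for *every* finite set of targets, with a constant independent of the set, of $N$ and of $m$. It holds for randomized methods that see derivatives of all orders. It requires tolerances that are small in terms of the set, and large $n$.

We also consider targets that arrive *online*, each having to be solved before the next is revealed. The leading term is then $\mathcal O(\sqrt N\Lambda\mathcal E)$. For deterministic methods, small $\epsilon_d$ and large $m$ and $n$, this is sharp in the worst case. By comparison, building a spanning tree online loses only a factor $\mathcal O(\log N)$ [8].

Section 2 proves the upper bounds. Section 3 constructs the maps on which both lower bounds rest. Section 4 proves the spanning-tree lower bound, and Section 5 the online one. Section 6 collects the limitations and some open questions.

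## 2 Solving all the targets with warm starts

### 2.1 Assumptions and an algorithm for one target

Vector norms are Euclidean, and derivatives carry the induced norms of multilinear maps. We take $\epsilon_p,\epsilon_d\in(0,1)$ and assume the following.

**AF.1** $F$ is twice differentiable and $D^2F$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.

**AF.2** $\|DF\|\le\kappa_F$ and $\|D^2F\|\le\kappa_F$ on $\mathbb R^n$, for some $\kappa_F\ge1$.

An *evaluation* returns $F$, $DF$ and $D^2F$ at one point. In the lower bounds it may return derivatives of all orders, and a method may output points that it has not evaluated.

We need a solver whose cost is linear in the decrease of $\|r\|$. The estimate [2, (3.4)] controls $\|r\|^{1/2}$ instead, and would lead to sums of square roots of distances. We therefore combine a second-order model of the residual, as in [7], with the linear penalty of Ekeland's principle [4]. For a fixed target $b$, let

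$$\phi(x)=\|F(x)-b\|,\qquad\phi_x(s)=\|F(x)+J(x)s+\tfrac12D^2F(x)[s,s]-b\|,$$

and for $i\ge0$ let

$$\theta_i=2^{-2^i},\qquad\Delta_i=\theta_i\sqrt{\epsilon_d/L},\qquad\alpha_i=\epsilon_d\Big(\tfrac1{12}+\tfrac12\sum_{l<i}\theta_l\Big)<\tfrac12\epsilon_d.$$

> **Algorithm 2.1: Linearly regularized steps for one target.**
>
> An evaluated point $x$ and a target $b$ are given. Set $i=0$. Until $x$ solves $b$, do:
>
> 1. Compute a global minimizer $s$ of $\phi_x(s)+\alpha_i\|s\|$ subject to $\|s\|\le\Delta_i$.
> 2. Replace $x$ by $x+s$ and evaluate there.
> 3. If $\|s\|\le\frac12\Delta_i$, call the step *short* and increase $i$ by one.

Step 1 requires no evaluations, although it may be computationally hard.

**Lemma 2.1.** Let AF.1–AF.2 hold. Algorithm 2.1 never increases $\phi$. It terminates after at most $96\,\mathcal E d+\kappa_\epsilon$ evaluations, where $d$ is the total decrease of $\phi$ and

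$$\kappa_\epsilon\stackrel{\rm def}{=}2+\log_2\log_2\Big(2+\frac{2\kappa_F^2}{\epsilon_p\sqrt{L\epsilon_d}}\Big).$$

**Proof.** AF.1 gives $|\phi(x+s)-\phi_x(s)|\le L\|s\|^3/6$. Comparing the step with $s=0$, and using $L\Delta_i^2\le\epsilon_d/4$, we obtain

$$\phi(x+s)\le\phi(x)-\alpha_i\|s\|+\tfrac16L\|s\|^3\le\phi(x)-\tfrac1{24}\epsilon_d\|s\|. \tag{2.1}$$

So each step before the first short one decreases $\phi$ by at least $1/(96\mathcal E)$.

Let $s$ be a short step with index $i$, and let $x^+=x+s$. If $\|p\|\le\Delta_i/2$, then $s+p$ is feasible in Step 1, so $\phi_x(s)\le\phi_x(s+p)+\alpha_i\|p\|$. Hence

$$\phi(x^+)\le\phi(x^++p)+\alpha_i\|p\|+\tfrac3{16}L\Delta_i^3. \tag{2.2}$$

The next step $s^+$ has norm at most $\Delta_{i+1}\le\Delta_i/2$. Add (2.2) with $p=s^+$ to the first inequality of (2.1) for $s^+$. This gives $(\alpha_{i+1}-\alpha_i)\|s^+\|\le L\Delta_i^3/4$, that is, $\|s^+\|\le\Delta_{i+1}/2$. Thus all later steps are short.

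Suppose that $x^+$ does not solve $b$. Take $p=-\frac12\Delta_i\,g_r/\|g_r\|$, with $g_r$ and $J$ evaluated at $x^+$. Then

$$\phi(x^++p)\le\phi(x^+)+g_r^Tp+\frac{\|Jp\|^2}{2\phi(x^+)}+\frac{\kappa_F}2\|p\|^2\le\phi(x^+)-\frac{\epsilon_d\Delta_i}2+\frac{\kappa_F^2\Delta_i^2}{4\epsilon_p}.$$

Together with (2.2), this implies $\Delta_i>\epsilon_d\epsilon_p/(2\kappa_F^2)$. There are therefore at most $\kappa_\epsilon$ short steps. □

### 2.2 Evaluation complexity for many targets

**Theorem 2.2.** Let AF.1–AF.2 hold, and apply Algorithm 2.1 to each of $b_1,\dots,b_N$.

(i) Take the targets in depth-first order along a minimum spanning tree rooted at $b_0$. Start each solve from the previous solution, and the first from $x_0$. Then the total number of evaluations is at most
$$1+192\,\Lambda\mathcal E+N\kappa_\epsilon. \tag{2.3}$$

(ii) Take the targets in any order. Start each solve from the point with the smallest residual among $x_0$ and the previous solutions. Then the total is at most
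$$1+192\sqrt N\,\Lambda\mathcal E+N\kappa_\epsilon. \tag{2.4}$$

**Proof.** Number the targets in the order used. Let $x_j$ be the solution found for $b_j$, and let $d_j$ be the decrease of the residual norm during that solve. By Lemma 2.1, it suffices to bound $\sum_jd_j$.

In case (i),
$$d_j\le\|r(x_{j-1},b_{j-1})\|+\|b_j-b_{j-1}\|-\|r(x_j,b_j)\|,$$
and $r(x_0,b_0)=0$. Thus $\sum_jd_j\le\sum_j\|b_j-b_{j-1}\|\le2\Lambda$, by the usual tree-doubling argument [11].

In case (ii), put $\Psi_j(b)=\min_{i\le j}\|F(x_i)-b\|$. The function $\Psi_{j-1}-\Psi_j$ is nonnegative and 2-Lipschitz, and it equals $d_j$ at $b_j$. The tree contains a path from $b_j$ of length at least $\|b_j-b_0\|\ge d_j$. Hence the integral of $\Psi_{j-1}-\Psi_j$ over the tree, with respect to length, is at least $d_j^2/4$. Since $\Psi_0\le\Lambda$ on the tree, summing gives $\sum_jd_j^2\le4\Lambda^2$. Therefore $\sum_jd_j\le2\sqrt N\Lambda$. □

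## 3 A zero-chain with a slow and a fast part

A *zero-chain* [1] is a function whose variables can only be discovered one block per evaluation. Assigning an independent chain to each target does not prove a lower bound, because a single evaluation may advance all of them. We must be able to switch chains on and off without erasing the progress they have made.

We therefore split a vector-valued chain into two parts. The slow part $\tau$ records progress. It has small derivatives and reveals no new variables, so it may be inserted into any fixed smooth map. The fast part $W$ reveals new variables. It has small values, so it may be multiplied by any fixed cut-off.

**Lemma 3.1.** There is an absolute constant $\kappa_0>0$ with the following property. Let $m\ge1$ and $L,\ell,\eta>0$. For all sufficiently small $\epsilon_d$, put $h=\kappa_0/\mathcal E$ and $T=\lceil\ell/h\rceil$. There exist $\delta>0$ and $C^\infty$ maps $\tau,W:(\mathbb R^m)^T\to\mathbb R^m$, vanishing at the origin, such that:

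(a) Everywhere, $\|\tau\|\le2\ell$ and $\|D^3W\|\le L/2$. Each of $W$, $DW$, $D^2W$, $D\tau$, $D^2\tau$, $D^3\tau$ has norm at most $\eta$.

(b) On the set where $\|w_j\|<\delta$ for all $j>i$, we have $\|\tau\|\le ih$. On this set, $\tau$ depends only on $w_1,\dots,w_i$, and $W$ only on $w_1,\dots,w_{i+1}$.

(c) If $\|w_T\|<\delta$, $\|\lambda\|=1$, $\|\lambda'-\lambda\|\le\frac14$ and $\gamma\ge1$, then
$$\|\gamma D\tau(w)^T\lambda'+DW(w)^T\lambda\|\ge4\epsilon_d.$$
This remains true if the blocks $j$ with $\|w_j\|>1$ are deleted from the vector on the left.

**Proof.** *Construction.* Fix smooth functions $\mu$, $\rho$ and $a$ of a real variable $u$ as follows.

- $\mu=0$ for $u\le1$, $\mu=u$ on $[2,3]$, $\mu=4$ for $u\ge5$, and $\mu'>0$ on $(1,5)$.
- $\rho=u$ on $[0,2]$, $\rho=0$ for $u\ge3$, and $0\le\rho\le3$ on $[0,\infty)$.
- $a=0$ for $u\le2$, $a=1$ for $u\ge3$, and $0\le a\le1$.

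For $\xi\in(0,1)$, to be chosen, let $\sigma(u)=\mu(1+\xi(u-3))$. For a vector $w$, write $\mu(w)$ for $\mu(\|w\|)w/\|w\|$, and likewise for $\rho$ and $\sigma$. The Jacobian of $\mu$ is symmetric, with eigenvalue $\mu'(\|w\|)$ along $w$ and $\mu(\|w\|)/\|w\|$ on $w^\perp$. The same description applies to $\sigma$. Thus $D\mu(w)$ and $D\sigma(w)$ commute and are positive semidefinite.

Put $a_j=a(\|w_j\|)$ and $a_0=1$. Choose an absolute constant $\nu\in(0,\frac13]$ such that $\nu(\sup\|D\rho\|+3\sup|a'|)\le\frac12$. Define

$$\bar\tau=\sum_{j=1}^T\sigma(w_j),\qquad H=\sum_{j=1}^T\big[\mu(w_j)+\nu a_{j-1}\rho(w_j)\big],\qquad\bar W=\varphi(H-\bar\tau),$$

where $\varphi(y)=(1+\|y\|^2/Y^2)^{-1/4}y$ and $Y=\xi^2T$. Write $H-\bar\tau=\sum_jy_j$, with
$$y_j=\mu(w_j)-\sigma(w_j)+\nu a_{j-1}\rho(w_j),\qquad\|y_j\|\le5.$$

*Sizes.* Below, $C$ and $C_1$ denote absolute constants. Each summand involves at most two consecutive blocks, and the first three derivatives of the map $\sigma$ are at most $C\xi$. By the Cauchy–Schwarz inequality,

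$$\|DH\|\le C\sqrt T,\qquad\|D\bar\tau\|\le C\xi\sqrt T,\qquad\|D^kH\|\le C,\qquad\|D^k\bar\tau\|\le C\xi\quad(k=2,3).$$

Also $\|\varphi(y)\|\le\sqrt{Y\|y\|}$ and $\|D^k\varphi\|\le CY^{1-k}$ for $k=1,2,3$. For $T\ge\xi^{-8}$, the chain rule gives

$$\|\bar W\|\le3\xi T,\qquad\|D\bar W\|\le C\sqrt T,\qquad\|D^2\bar W\|\le C\xi^{-2},\qquad\|D^3\bar W\|\le C_1. \tag{3.1}$$

If $\|w_j\|<1$ for all $j>i$, then $\mu(w_j)$, $\sigma(w_j)$ and $a_j$ vanish for those $j$. So (b) holds for $\bar\tau$ and $\bar W$, with $\delta=1$ and $h=4$.

*The gradient.* Let $\|w_T\|<1$, and let $\alpha=\gamma\lambda'$ with $\gamma\ge8$. Put $\beta=D\varphi(H-\bar\tau)\lambda$. The eigenvalues of the symmetric matrix $D\varphi(y)$ lie in $[g/2,g]$, where $g=(1+\|y\|^2/Y^2)^{-1/4}\le1$. Hence

$$g/2\le\|\beta\|\le1,\qquad\lambda^T\beta\ge\|\beta\|/2.$$

The $j$th block of $D\bar\tau^T\alpha+D\bar W^T\lambda$ is $q_j=D\sigma(w_j)(\alpha-\beta)+(\partial H/\partial w_j)^T\beta$. There are three cases.

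1. If $\|w_j\|\le2$, then $q_j=(D\mu(w_j)+\nu a_{j-1}I)\beta$.
2. If $2<\|w_j\|\le3$, then $D\sigma(w_j)=0$ and $\|\partial H/\partial w_j-I\|\le\frac12$. So $\|q_j\|\ge\|\beta\|/2$.
3. If $\|w_j\|>3$, then $q_j=D\sigma(w_j)(\alpha-\beta)+D\mu(w_j)\beta$.

Suppose first that $\|H-\bar\tau\|\le Y$, so that $\|\beta\|\ge\frac13$. The first $j$ with $\|w_j\|\le3$ has $a_{j-1}=1$. By cases 1 and 2, $\|q_j\|\ge\nu/3$.

Suppose next that $\|H-\bar\tau\|>Y$. Then at least $\xi^2T/10$ indices have $\|y_j\|\ge\xi^2/2$, and each of them has $\|w_j\|<3+4/\xi$. Let $c$ denote positive constants depending only on $\xi$. Since $\|H-\bar\tau\|\le5T$, we have $\|\beta\|\ge c$. We claim that $\|q_j\|\ge c\|\beta\|$ for each of these indices.

In case 1, either $\nu a_{j-1}\ge\xi^2/8$ or $\mu(\|w_j\|)\ge\xi^2/4$. The latter confines $\|w_j\|$ to a compact subset of $(1,2]$, on which $D\mu\succeq cI$. Case 2 is immediate.

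In case 3, $\|w_j\|$ lies in a compact subset of $[3,3+4/\xi)$, on which $D\mu+D\sigma\succeq cI$. Use a common orthonormal eigenbasis of these two matrices. In every coordinate where $\alpha-\beta$ and $\beta$ have the same sign, the entry of $q_j$ has modulus at least $c$ times the smaller of their moduli. Therefore

$$c\,(\alpha-\beta)^T\beta\le\|q_j\|\,(\|\alpha-\beta\|+\|\beta\|)\le\tfrac32\gamma\|q_j\|.$$

As $(\alpha-\beta)^T\beta\ge\frac14\gamma\|\beta\|-\|\beta\|\ge\frac18\gamma\|\beta\|$, the claim follows.

These blocks together have norm at least $c\sqrt T$, which exceeds $\nu/3$ for large $T$. In both situations, then, the blocks with $\|w_j\|\le3+4/\xi$ contribute a norm of at least $\nu/3$.

*Scaling.* Set

$$\delta=\sqrt{\frac{24C_1\epsilon_d}{\nu L}},\qquad A=\frac{12\epsilon_d\delta}\nu,\qquad\tau(w)=8A\,\bar\tau(w/\delta),\qquad W(w)=A\,\bar W(w/\delta).$$

Let $h=32A$, which defines $\kappa_0$. For small $\epsilon_d$, $T$ is large, $\|\tau\|\le hT\le2\ell$ and $\delta(3+4/\xi)\le1$. This gives (b) and (c).

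By (3.1) and the bounds on $\bar\tau$, we have $\|D^3W\|\le L/2$, $\|W\|\le\xi\ell$ and $\|D^3\tau\|\le C\xi L$. Choose $\xi$ so that the last two are at most $\eta$. For this $\xi$, the first derivatives of $\tau$ and $W$ are $\mathcal O(\epsilon_d^{1/4})$ and the second are $\mathcal O(\epsilon_d^{1/2})$. This proves (a). □

## 4 The spanning-tree bound is sharp for every set of targets

**Theorem 4.1.** There is an absolute constant $\kappa_*>0$ with the following property. Let $L>0$, and let $b_0,\dots,b_N\in\mathbb R^m$ be points, not all equal, with smallest nonzero mutual distance $\varrho_1$. Suppose that $\epsilon_p\le\varrho_1/10$, that $\epsilon_d$ is small enough in terms of these points and $L$, and that $n$ is then large enough.

For every deterministic or randomized method, there is a $C^\infty$ map $F$ with $F(x_0)=b_0$, satisfying AF.1–AF.2 with $\kappa_F=1$, on which the method solves all the targets in fewer than $\kappa_*\Lambda\mathcal E$ evaluations with probability at most $1/10$. For a deterministic method, $F$ may be taken bounded.

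We assume without loss of generality that $x_0=0$ and $b_0=0$. The plan is to surround the targets by disjoint moats of total width $\Lambda/2$. The value of $F$ will be the end of a polygonal path, and each moat can be crossed only by using its own chains.

### 4.1 The construction

Moats are a standard device in network design [6]. Let $\varrho_1<\varrho_2<\cdots$ be the distinct positive edge lengths of a minimum spanning tree, and put $\varrho_0=0$. The *clusters of level $i$* are the components of the graph that joins two of our points when their distance is less than $\varrho_i$. For each pair $e=(i,\mathcal C)$, where $\mathcal C$ is a cluster of level $i$ not containing $b_0$, define the *moat*

$$\mathcal M_e=\{z:\ \tfrac12\varrho_{i-1}<\operatorname{dist}(z,\mathcal C)<\tfrac12\varrho_i\}.$$

Different clusters of level $i$ are at least $\varrho_i$ apart. So every $z\in\mathcal M_e$ is strictly closer to $\mathcal C$ than to any other such cluster, and the moats are disjoint.

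Let $I_e$ be the closed middle half of the interval $(\frac12\varrho_{i-1},\frac12\varrho_i)$. Call $\{z:\operatorname{dist}(z,\mathcal C)\in I_e\}$ the *core* of the moat. By Kruskal's algorithm, the number of moats of level $i$ equals the number of tree edges of length at least $\varrho_i$. Hence

$$\sum_e|I_e|=\Lambda/4\stackrel{\rm def}{=}\ell,\qquad\min I_e\ge\varrho_1/8. \tag{4.1}$$

Choose smooth functions $\omega_e:\mathbb R^m\to[0,1]$, compactly supported in $\mathcal M_e$ and equal to one near its core. Add an index $e=0$, with $\omega_0=1-\sum_{e\ne0}\omega_e$. Every point lies in at most two of the supports.

Choose $R>0$ such that $R\|\nabla\omega_e\|\le1/10$ for all $e$, and such that $\omega_e=1$ within distance $2R$ of the core when $e\neq0$. Let $\operatorname{sat}:\mathbb R^m\to\mathbb R^m$ be smooth and equal to the identity on the ball of radius $R$, with $\|\operatorname{sat}(t)\|\le\min\{\|t\|,2R\}$.

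Put $M=\lceil2\exp(\ell/R)\rceil$. For each index $v=(k,e)$ with $1\le k\le M$, take a vector $t_v\in\mathbb R^m$, and write $t=(t_v)$. Define a path by

$$z_0=0,\qquad z_k=z_{k-1}+\sum_e\omega_e(z_{k-1})\operatorname{sat}(t_{k,e})\quad(1\le k\le M). \tag{4.2}$$

To select a stage near the end of this path, let

$$\Gamma(t)=\frac1R\sum_{k,e}k\,\|t_{k,e}\|.$$

Choose smooth functions $\psi_k(t)\in[0,1]$ that equal one where $\frac12\le k-\Gamma\le\frac32$ and are supported where $0<k-\Gamma<2$. Set $\chi_{k,e}(t)=\psi_k(t)\,\omega_e(z_{k-1})$. Each $t$ lies in the support of at most four of the $\chi_v$.

So far everything depends only on the points $b_j$. Now take $\tau$ and $W$ from Lemma 3.1, with $\ell$ as in (4.1) and with $\eta$ small. Give each $v$ its own variable $w^v\in(\mathbb R^m)^T$, and define

$$G(w)=z_M(t)+\sum_v\chi_v(t)\,W(w^v),\qquad t_v=\tau(w^v). \tag{4.3}$$

In this section, the constants in $\mathcal O(\eta)$ depend only on the points $b_j$.

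The vector $t$ stays in a fixed compact set. By Lemma 3.1(a), every term in the first three derivatives of $G$ is $\mathcal O(\eta)$, except $\sum_v\chi_vD^3W(w^v)$. The summands of this term act on orthogonal subspaces, so its norm is at most $L/2$. For small $\eta$, the map $G$ is therefore bounded and satisfies AF.1–AF.2 with $\kappa_F=1$. Moreover, $G(0)=0$.

The next lemma excludes the second alternative in (1.2).

**Lemma 4.2.** Suppose that $\Gamma(t)\le M-2$ and that $\|w^v_T\|<\delta$ for all $v$. Then $\|DG(w)^T\lambda\|\ge2\epsilon_d$ for every unit vector $\lambda$. This bound is already attained on the blocks of a single $w^v$ that have norm at most one.

**Proof.** Choose $k$ with $\frac12\le k-\Gamma\le\frac32$, so that $1\le k\le M$. Choose $e$ with $\omega\stackrel{\rm def}{=}\omega_e(z_{k-1})\ge\frac12$. For $v=(k,e)$ we have $\chi_v=\omega$. Also

$$\sum_{k'\ge k}\sum_{e'}\|t_{k',e'}\|\le R\,\Gamma/k<R.$$

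Hence $\partial z_k/\partial t_v=\omega I$. For $k'>k$, we have $\partial z_{k'}/\partial z_{k'-1}=I+E_{k'}$, with $\sum_{k'}\|E_{k'}\|\le1/10$. Thus $\partial z_M/\partial t_v=\omega(I+E)$, with $\|E\|\le\exp(1/10)-1<\frac18$.

Differentiating the cut-offs in (4.3) with respect to $t_v$ adds only $\mathcal O(\eta)$. For small $\eta$,

$$\partial G/\partial w^v=\omega\big[(I+E')D\tau(w^v)+DW(w^v)\big],\qquad\|E'\|\le\tfrac14.$$

Apply Lemma 3.1(c) with $\gamma=1$ and $\lambda'=(I+E')^T\lambda$. □

The first alternative in (1.2) has a price in every moat that surrounds the target.

**Lemma 4.3.** Let $e=(i,\mathcal C)$ be a moat. If $\|G(w)-b\|\le\epsilon_p$ for some $b\in\mathcal C$, then $\sum_k\|t_{k,e}\|\ge|I_e|$.

**Proof.** Let $\phi_e(z)$ be the point of $I_e$ nearest to $\operatorname{dist}(z,\mathcal C)$. This function is 1-Lipschitz, and $\phi_e(0)=\max I_e$. For small $\eta$, we have $\|z_M-b\|\le\epsilon_p+4\eta\le\varrho_1/8$. By (4.1), $\phi_e(z_M)=\min I_e$.

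A step of (4.2) that changes $\phi_e$ meets the core. It has length at most $2R$, so it starts where $\omega_e=1$. It therefore equals $\operatorname{sat}(t_{k,e})$, and changes $\phi_e$ by at most $\|t_{k,e}\|$. Sum over the steps. □

### 4.2 Deterministic methods

We use a resisting oracle [9,1]. Let $F(x)=G(U^Tx)$, where $U$ has orthonormal columns, grouped into blocks $U^v_j\in\mathbb R^{n\times m}$. The map $F$ inherits AF.1–AF.2 from $G$. Let $Q$ be the largest integer with $4Qh<\ell$. We answer the first $Q$ queries as follows.

For each $v$ we keep a counter $i_v$, initially zero, and the blocks $U^v_j$ with $j\le i_v$ are *fixed*. Given a query $x$, compute $w=U^Tx$ with zeros in the unfixed blocks, and compute $t$ from $w$. For each $v$ with $t\in\operatorname{supp}\chi_v$, fix one more block and increase $i_v$. Each new block is chosen orthogonal to the fixed blocks and to all the queries so far, including $x$. This is possible for large $n$.

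Every block fixed now or later is orthogonal to $x$, so $w$ is the true value of $U^Tx$. By Lemma 3.1(b), $F$ depends near $x$ only on the blocks now fixed. The query can thus be answered consistently. At the end, choose the remaining blocks orthogonal to all the queries and outputs.

Each query increases at most four counters, so

$$h\sum_vi_v\le4Qh<\ell. \tag{4.4}$$

In particular, $i_v<T$ for every $v$.

Next let $\Gamma^*=(h/R)\sum_{k,e}k\,i_{k,e}$. By Lemma 3.1(b), $\Gamma(t)\le\Gamma^*$ at each query and at each output. A counter $i_{k,e}$ increases only if $k<\Gamma^*+2$. Each increase therefore multiplies $\Gamma^*+2$ by at most $1+h/R$. From (4.4),

$$\Gamma^*+2\le2\exp(\ell/R)\le M.$$

Suppose that the method stops within $Q$ queries and solves all the targets. Lemma 4.2 applies at each output, so each output has residual at most $\epsilon_p$. Lemmas 4.3 and 3.1(b) then give $h\sum_ki_{k,e}\ge|I_e|$ for every moat. Summing and using (4.1) contradicts (4.4). The method thus needs at least $Q+1\ge\Lambda\mathcal E/(16\kappa_0)$ evaluations.

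### 4.3 Randomized methods

As in [13,1], we draw $U$ at random and compress large queries. We must also ensure that large queries solve no target.

Regard the initial point $z_0$ of (4.2) as a further argument of $G$ and of the $\chi_v$. The $\omega_e$ are constant outside a compact set, so the derivatives of the $z_k$ and $\chi_v$ are bounded uniformly in $z_0$. Lemma 4.2 holds for every fixed $z_0$.

Let $u\in\mathbb R^m$ be a unit vector, and let $P$ be large, chosen after $\epsilon_d$. Let $\pi$ be a smooth radial map equal to the identity for $\|x\|\le P$. We require $\|\pi\|\le2P$, $\|D\pi\|\le1$, and second and third derivatives of size $\mathcal O(1/P)$. Put

$$F(x)=G\big(\zeta(x)u,\ U^T\pi(x)\big),\qquad\zeta(x)=\sqrt\eta\,\Big(\sqrt{P^2+\|x\|^2}-P\Big).$$

The earlier derivative bounds hold with $\mathcal O(\sqrt\eta)$ in place of $\mathcal O(\eta)$. So $F$ satisfies AF.1–AF.2 with $\kappa_F=1$, and $F(0)=0$.

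*Points with $\|x\|\ge P$ solve no target.* For large $P$, the whole path lies far from the moats. Then $F-\zeta u$ has norm at most $2RM+4\eta$ and derivative $\mathcal O(\eta)$. Hence $\|r\|>\epsilon_p$ and $u^Tr\ge\|r\|/2$ for every target. The radial derivative of $\zeta$ is at least $\sqrt{\eta/2}$, so $\|g_r\|\ge\frac12\sqrt{\eta/2}-\mathcal O(\eta)>\epsilon_d$.

*For $\|x\|<P$, Lemma 4.2 still excludes $\|g_r\|\le\epsilon_d$.* Under its hypotheses, take a unit direction $d$ that realizes its bound within at most $T$ blocks of norm at most one. Then $|x^Td|\le\sqrt T$, so $|\nabla\zeta^Td|\le\sqrt T/P$. Thus $\|J^T\lambda\|\ge2\epsilon_d-\mathcal O(\sqrt T/P)>\epsilon_d$ for large $P$.

*Lemma 4.3 loses only the part of the moat crossed by a ray.* Let $\Lambda_e$ be the length of the part of $\{su:s\ge0\}$ inside the core of moat $e$. Since $\phi_e(0)-\phi_e(z_0)\le\Lambda_e$, the conclusion becomes $\sum_k\|t_{k,e}\|\ge|I_e|-\Lambda_e$.

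Let $\bar\varrho=\max_j\|b_j\|$. No edge of the tree is longer than $\bar\varrho$, so the moats lie within $3\bar\varrho/2$ of the origin. If $\Lambda\ge12\bar\varrho$, then $\sum_e\Lambda_e\le\ell/2$ for any $u$. Otherwise, carry out the whole construction for a single target $b$ of norm $\bar\varrho$, with $u=-b/\bar\varrho$. The ray then misses the only moat, and $\ell=\bar\varrho/4$. In both cases,

$$\sum_e\Lambda_e\le\ell/2,\qquad\ell\ge\Lambda/48.$$

Let $Q$ now be the largest integer with $4Qh<\ell/2$. Draw $U$ uniformly among matrices with orthonormal columns, and let $n_0$ be its number of columns. Run the method for at most $Q$ queries against a simulated oracle. This oracle uses the counters of Section 4.2, *reveals* a block instead of fixing it, and treats all unrevealed blocks as zero.

Condition on the method's random bits and on the blocks revealed so far. The next query or output $x$ is then determined. Each unrevealed column is uniform on the unit sphere of the orthogonal complement of the revealed columns. So each unrevealed block satisfies

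$$\mathbb E\,\|(U^v_j)^T\pi(x)\|^2\le\frac{4mP^2}{n-n_0}.$$

Apply Markov's inequality and a union bound over blocks, queries and outputs. For large $n$, all these norms are less than $\delta$ with probability at least $9/10$. On that event, Lemma 3.1(b) shows that the simulated answers are the true ones.

The counting argument of Section 4.2 now applies. Solving all the targets would require $h\sum_vi_v\ge\ell/2$, whereas $h\sum_vi_v\le4Qh<\ell/2$. So for some $U$ the method succeeds with probability at most $1/10$. This proves Theorem 4.1, with $\kappa_*=1/(384\kappa_0)$. □

Theorems 2.2(i) and 4.1 have the following consequences.

- Fix the targets and let $\epsilon_d\to0$, with $\epsilon_p\le\varrho_1/10$ and $\log\log(1/\epsilon_p)=o(\epsilon_d^{-3/2})$. With $n$ unrestricted, the worst-case complexity is $\Theta(\Lambda\sqrt L\,\epsilon_d^{-3/2})$, with absolute constants.
- For targets on a curve through $b_0$, $\Lambda$ is at most the length of the curve. The leading term is then bounded independently of their number.
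- For fixed $m$, the largest value of $\Lambda$ over $N$ targets in the unit ball around $b_0$ is of order $N^{1-1/m}$ [5]. In the regime of the first remark, the worst such family costs as much as $\Theta(N^{1-1/m})$ single problems.

## 5 The cost of not knowing the targets in advance

Theorem 2.2(ii) applies when the targets arrive online. If every solve ends with $\|r\|\le\epsilon_p$, then $d_j\le\min_{i<j}\|b_j-b_i\|+\epsilon_p$. These minima sum to $\mathcal O(\Lambda\log(N+1))$ [8]. We now show that nonzero residuals can force the much larger factor in (2.4).

**Theorem 5.1.** Let $N\ge1$, $L>0$ and $\epsilon_p<1$. Suppose that $\epsilon_d$ is small enough in terms of $N$ and $L$, and that $m$ and $n$ are then chosen suitably large. For every deterministic online method, there are a $C^\infty$ map $F$ satisfying AF.1–AF.2 with $\kappa_F=1$, and $N$ targets with $\Lambda\le6$, which the method cannot solve in fewer than $\sqrt N\,\mathcal E/(128\kappa_0)$ evaluations.

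**Proof.** Put $q=\lfloor\sqrt N\rfloor$. We construct $q^2$ targets requiring $q\mathcal E/(64\kappa_0)$ evaluations, and repeat the last one if necessary. We may thus assume that $N=q^2$.

*The model.* Write $j=(l-1)q+a$ with $1\le l,a\le q$, and let $e_a$ be the $a$th coordinate vector of $\mathbb R^q$. For $p=(p^0,\bar p)\in\mathbb R\times\mathbb R^q$, define

$$c_j=(2l/q,\ e_a),\qquad f_j(p)=p^0+e_a^T\bar p/q.$$

Then $f_j(c_j)=(2l+1)/q$, while $|f_j(c_i)|\le2l/q$ for $i<j$.

Let $\varsigma(\theta)=\sqrt{\theta^2+(2N)^{-2}}$. For $\theta_1,\dots,\theta_N\in[-\frac12,\frac12]$, set

$$p_0=0,\qquad p_j=(1-\varsigma(\theta_j))\,p_{j-1}+\theta_jc_j.$$

Since $|\theta_j|\le\varsigma(\theta_j)\le1$, the point $p_j$ lies in the convex hull of $\pm c_1,\dots,\pm c_j$. Also $|\varsigma'|\le1$. Hence, if $\theta_i=0$ for all $i>j$,

$$\frac{\partial f_j(p_N)}{\partial\theta_j}=\Big(1-\frac1{2N}\Big)^{N-j}\big[f_j(c_j)-\varsigma'(\theta_j)f_j(p_{j-1})\big]\ge\frac1{2q}. \tag{5.1}$$

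Write $p_N=(p^0,\bar p)$, so that $|p^0|\le2$ and $\|\bar p\|\le1$. Put $S=\sqrt{9-2p^0-\|\bar p\|^2}\in[2,\sqrt{13}]$. Then

$$S^2+\|\bar p-e_a/q\|^2=9+q^{-2}-2f_j(p_N). \tag{5.2}$$

Take scalar maps $\tau$ and $W$ from Lemma 3.1, with $\ell=1/(64q)$. The variables are $x=(x',y)$, and $(w^1,\dots,w^N)=U^Tx'$ for a matrix $U$ with orthonormal columns. Set $\theta_j=\tau(w^j)/(4\ell)$.

Let $v_1,\dots,v_N$ be orthonormal vectors in the $y$-space. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero up to $1/(4N)$ and to one from $1/(2N)$ on. Define

$$F(x)=\Big(S-\sum_{i=1}^N\chi(v_i^Ty)\,W(w^i),\ \ \bar p,\ \ \frac y2\Big),\qquad b_j=\Big(0,\ \frac{e_a}q,\ \frac{v_j}{2N}\Big).$$

Here the constants in $\mathcal O(\eta)$ depend only on $N$. As in Section 4.1, AF.1–AF.2 hold with $\kappa_F=1$ for small $\eta$.

We have $b_0=F(0)=(3,0,0)$. Join $b_1$ to $b_0$, join $b_2,\dots,b_q$ to $b_1$, and join each later $b_j$ to $b_{j-q}$. This gives $\Lambda\le\sqrt{10.25}+\sqrt2+1<6$.

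*Claim: if $w^j_T=0$ and $w^i=0$ for all $i>j$, then $x$ does not solve $b_j$.* Write $r(x,b_j)=(r^0,\bar r,r^y)$. For small $\eta$, we have $1\le r^0\le4$ and $\|\bar r\|\le2$. In particular, $\|r\|>\epsilon_p$.

The gradient of $\frac12\|r\|^2$ with respect to $y$ is $r^y/2+\mathcal O(\eta)$. If $\|r^y\|\ge1/(4N)$, then for small $\eta$ and $\epsilon_d$,

$$\|g_r\|\ge\frac{\|r^y\|/4}{5+\|r^y\|}\ge\frac1{84N}>\epsilon_d.$$

Otherwise $v_j^Ty\ge1/(2N)$, and so $\chi(v_j^Ty)=1$. By (5.1) and (5.2), the gradient of $\frac12\|r\|^2$ with respect to $w^j$ is

$$-r^0\big(\gamma\nabla\tau(w^j)+\nabla W(w^j)\big),\qquad\gamma\ge\frac{1/(2q)-\mathcal O(\eta)}{4\ell\,r^0}\ge1.$$

Its norm is at least $4r^0\epsilon_d$, by Lemma 3.1(c). Since $\|r\|\le3r^0$, we again obtain $\|g_r\|>\epsilon_d$. This proves the claim.

*The adversary.* We take the dimensions large enough to answer $NT$ queries. When $b_j$ is announced, choose $v_j$ orthogonal to the earlier $v_i$ and to the $y$-parts of all earlier queries. At each query, fix one more column of $U$ for every announced chain that is not yet complete. Choose it orthogonal to the fixed columns and to the $x'$-parts of all queries and outputs so far.

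Near any query made before $b_j$ is announced, both $\chi(v_j^Ty)$ and $\tau(w^j)$ vanish identically. Together with Lemma 3.1(b), this shows that all the answers are consistent with the final $F$.

Suppose that the method returns a point for $b_j$ fewer than $T$ queries after its announcement. That point satisfies the hypotheses of the claim, so it does not solve $b_j$. Each target therefore costs at least $T$ evaluations, and the total is at least $NT\ge q^2\ell/h=q\mathcal E/(64\kappa_0)$. □

On these same problems, a method that knows the targets in advance needs at most $1+1152\,\mathcal E+N\kappa_\epsilon$ evaluations, by (2.3).

## 6 Conclusions

Under AF.1–AF.2 and the test (1.2), the length of a minimum spanning tree determines the leading term of the worst-case cost of any finite family of targets, up to absolute constants. A warm-started traversal of the tree attains this cost. When the targets arrive online, starting from the best previous solution loses a factor $\mathcal O(\sqrt N)$, and no deterministic method has a better worst-case guarantee.

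The lower bounds require large dimension. They are also asymptotic, and the threshold on $\epsilon_d$ that our proof gives in Theorem 4.1 is extremely small. We have not determined the complexity when $N$ grows as $\epsilon_d$ decreases, nor whether the term $N\kappa_\epsilon$ is necessary. The optimal online factor remains open for randomized methods and for fixed $m$. Finally, Algorithm 2.1 needs $L$ and global solutions of its subproblems, and it would be useful to obtain (2.3) without either.

## References

[1] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[2] C. Cartis, N. I. M. Gould and Ph. L. Toint. On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization. Technical Report RAL-TR-2012-007, Rutherford Appleton Laboratory, 2012.

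[3] C. Cartis, N. I. M. Gould and Ph. L. Toint. Improved worst-case evaluation complexity for potentially rank-deficient nonlinear least-Euclidean-norm problems using higher-order regularized models. Technical report, naXys, University of Namur, 2015.

[4] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

[5] L. Few. The shortest path and the shortest road through $n$ points. *Mathematika*, 2:141–144, 1955.

[6] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24:296–317, 1995.

[7] N. I. M. Gould, T. Rees and J. A. Scott. Convergence and evaluation-complexity analysis of a regularized tensor-Newton method for solving nonlinear least-squares problems. *Computational Optimization and Applications*, 73:1–35, 2019.

[8] M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 4:369–384, 1991.

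[9] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[10] S. Pan, A. Castellano, Z. Shen and E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.

[11] D. J. Rosenkrantz, R. E. Stearns and P. M. Lewis. An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing*, 6:563–581, 1977.

[12] V. Srinivas and A. Blum. Competitive strategies to use "warm start" algorithms with predictions. arXiv:2405.03661, 2024.

[13] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems* 29, 2016.

[14] N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
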